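\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,booktabs,framed,cite,hyperref}

\newcommand{\F}{\mathbb F}
\newcommand{\Sfive}{\ensuremath{\mathbf{S5}}}
\newcommand{\SAT}[3]{\mathbf{#1}\text{-}{\oplus}\mathrm{MSAT}^{#2}_{\le #3}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\cS}{\mathcal S}
\newenvironment{pf}[1]
  {\par\medskip\noindent\emph{Proof of #1.}\def\pfname{#1}}
  {\hspace*{\fill}{\tiny\textsf{(\pfname)}}$\Box$\par\medskip}

\title{Where NP-Hardness Begins:\\ Affine ML-SAT of Bounded Depth on S5 Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Krebs and Meier [arXiv 2025] proved that satisfiability of multi-modal formulas built from XOR and 1 is NP-hard on S5 frames, using formulas of logarithmic modal depth.
We show, for every fixed number $k\ge2$ of modalities, that the problem is in P up to depth two, solvable in time $n^{O(\log n)}$ at depth three, and NP-complete at every fixed depth from four on.
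Under the Exponential Time Hypothesis, depth three has no $n^{o(\log n)}$ algorithm, and is therefore neither in P nor NP-hard.
\end{abstract}

\section{Introduction}
Satisfiability in the standard multi-modal logics is PSPACE-complete~\cite{lad77,hm92}.
One way to lower this complexity is to bound the \emph{modal depth}, that is, the nesting of modal operators.
For the logics $\mathbf K$, $\mathbf T$, and \Sfive, Halpern~\cite{hal95} showed that every fixed bound gives an NP-complete problem.
The value of the bound does not matter there, since depth zero already contains propositional logic.

Another way is to restrict the Boolean connectives.
Hemaspaandra et~al.~\cite{hss10} studied all such restrictions by means of Post's lattice; see~\cite{btgm26} for a recent survey.
They proved that the \emph{affine} fragment, whose only connectives are $\oplus$ and $\top$, is in P over $\mathbf K$ and $\mathbf{KD}$, and they conjectured the same for $\mathbf T$, $\mathbf{S4}$, and \Sfive.
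Krebs and Meier~\cite{km25} showed that the fragment is NP-hard over \Sfive\ with two modalities.
Their reduction imitates a binary conjunction by two layers of modal operators and repeats this along a balanced tree.
For $m$ clauses, it produces a formula of depth $\Theta(\log m)$.

Affine formulas of depth zero are single linear equations, so all hardness must come from nesting.
This raises the question of how far the depth in the theorem of Krebs and Meier can be lowered.
We obtain the following answer for formulas of size $n$ over \Sfive\ and any fixed number $k\ge2$ of modalities.
Here ETH is the Exponential Time Hypothesis.

\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l}\toprule
\textbf{Depth bound} & \textbf{Complexity} & \\\midrule
$d\le2$ & in P & Theorem~\ref{thm:upper}\\
$d=3$ & in deterministic time $n^{O(\log n)}$ & Theorem~\ref{thm:upper}\\
 & not in time $n^{o(\log n)}$, assuming ETH & Theorem~\ref{thm:eth}\\
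fixed $d\ge4$ & NP-complete & Theorem~\ref{thm:four}\\\bottomrule
\end{tabular}
\end{center}

Thus logarithmic depth can be replaced by depth four, and by no smaller depth unless all of NP has quasi-polynomial algorithms.
Under ETH, depth three is an NP-intermediate problem.
To our knowledge, no hardness result was known for affine modal formulas of bounded depth.

The thresholds have a simple explanation.
The nesting $\Box_1\Box_2\Box_1$ lets a formula step from an equivalence class to a neighbouring class and look back.
With a fourth operator, the backward look can inspect the other neighbours.
Each neighbour can then demand that a further one exists, and a single box enforces an arbitrarily long cycle of clauses.
At depth three no such cycle can be enforced: we show that $O(\log n)$ worlds in the initial class always suffice.

Krebs and Meier also ask what symmetry contributes on its own.
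We show that on reflexive frames every fixed depth is in P, whereas on reflexive and symmetric frames depth six is NP-hard with three modalities (Theorem~\ref{thm:sym}).

Two of our tools extend earlier ones.
The independence test of Lemma~\ref{lem:id}(b) is, for two arguments, the conjunction gadget of~\cite{km25}.
The zero test of Lemma~\ref{lem:zero} extends to products the cancellation of equivalent modal terms on which the algorithm of~\cite{hss10} is based.
Our proofs do not rely on the theorems of either paper.

After the preliminaries, Section~\ref{sec:four} treats depth four.
Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:eth} gives the lower bound for depth three and the comparison of frame classes.

\section{Preliminaries}
\paragraph{Complexity.}
NP-hardness refers to polynomial-time many-one reductions.
We use ETH only through its consequence that 3SAT with $m$ clauses cannot be decided in deterministic time $2^{o(m)}$~\cite{ipz01}.
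Truth values are elements of $\F_2$, and $[E]$ is the truth value of a statement $E$.
We need the minimum distance of Reed--Muller codes~\cite[Ch.~13]{ms77}:
\begin{description}
\item[(RM)] If a polynomial over $\F_2$ of degree at most $D$ does not vanish on all of a finite affine space $A$, then it is nonzero on at least $2^{-D}|A|$ points of $A$.
\end{description}

\paragraph{Modal Logic.}
The number $k$ of modalities is fixed throughout.
\emph{Affine formulas} are given by
\[
\varphi ::= \top\mid p\mid\varphi\oplus\varphi\mid\Box_i\varphi\qquad(1\le i\le k),
\]
where $p$ is a propositional variable.
We put $\neg\varphi=\varphi\oplus\top$ and $\Diamond_i\varphi=\neg\Box_i\neg\varphi$, and an empty XOR is $\neg\top$.
Taking $\Diamond_i$ as primitive, as in~\cite{km25}, changes the size by a constant factor and leaves the depth unchanged.
Formulas of depth zero are called \emph{propositional}.
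We use $\land$ in our reasoning, but never inside an affine formula.

A \emph{structure} consists of a set of worlds, binary relations $R_1,\dots,R_k$ on it, and a valuation of the variables at each world.
The formula $\Box_i\varphi$ holds at $w$ if $\varphi$ holds on the whole set $R_i(w)$ of $R_i$-successors of $w$.
In $\mathbf T$-structures every $R_i$ is reflexive, in $\mathbf B$-structures it is reflexive and symmetric, and in \Sfive-structures it is an equivalence relation, whose classes we call \emph{$i$-clusters}.
Unless stated otherwise, all structures are \Sfive-structures.

\begin{framed}
\noindent\textbf{Problem:} $\SAT{F}{k}{d}$\\
\textbf{Input:} An affine formula $\varphi$ of modal depth at most $d$.\\
\textbf{Question:} Is $\varphi$ true at some world of some $\mathbf F$-structure?
\end{framed}

A formula is \emph{$i$-constant} if it is constant on every $i$-cluster of every structure.
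An \emph{$i$-sum} is an XOR of formulas $\Box_i\psi$; it is $i$-constant.
An \emph{$i$-free} formula is an XOR of $\top$, variables, and formulas $\Box_j\psi$ with $j\ne i$, where $\psi$ is arbitrary.
Every affine formula is the XOR of an $i$-free formula and an $i$-sum.
For a tuple $\bar\varphi=(\varphi_1,\dots,\varphi_r)$ and $e\in\F_2^r$, let $\langle e,\bar\varphi\rangle$ be the XOR of the $\varphi_j$ with $e_j=1$.
Define
\[
\Delta_i\varphi=\Box_i\varphi\oplus\Box_i\neg\varphi,\qquad
\nabla_i\varphi=\neg\Delta_i\varphi,\qquad
\Ind_i(\bar\varphi)=\bigoplus_{e\in\F_2^r}\Box_i\neg\langle e,\bar\varphi\rangle .
\]
So $\Delta_i\varphi$ says that $\varphi$ is constant on the current $i$-cluster.

\begin{lemma}\label{lem:id}
\begin{enumerate}
\item[(a)] If $c$ is $i$-constant, then $\Box_i(\varphi\oplus c)\oplus\Box_i\varphi\equiv c\land\Delta_i\varphi$.
\item[(b)] For arbitrary relations, $\Ind_i(\bar\varphi)$ holds at $w$ if and only if $\varphi_1,\dots,\varphi_r$ are linearly independent as functions $R_i(w)\to\F_2$.
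\end{enumerate}
\end{lemma}
\begin{pf}{Lem.~\ref{lem:id}}
For (a), substitute the two possible values of $c$.
In (b), the true summands are indexed by the kernel of the linear map $e\mapsto\langle e,\bar\varphi\rangle|_{R_i(w)}$.
This kernel has odd size exactly if it is trivial.
\end{pf}

For $i$-constant $c$, we write $c\cdot\Delta_i\varphi$ for the affine formula on the left of (a), and $c\cdot\nabla_i\varphi$ for $c\oplus(c\cdot\Delta_i\varphi)$, which is equivalent to $c\land\nabla_i\varphi$.
Both formulas are $i$-constant and have size $O(|c|+|\varphi|)$.
Their depth exceeds the maximum of the depths of $c$ and $\varphi$ by one.

\begin{definition}
Inductively, a \emph{tree} is a tuple $(v;X_1,\dots,X_k)$, where $v$ is the valuation at the root and $X_i$ is a finite set of $i$-branches.
An \emph{$i$-branch} is a tree whose $i$-th set is empty.
The roots of the members of $X_i$ are the \emph{$i$-children} of the root.
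We view a tree as a structure on its nodes, in which $R_i$ is the least equivalence relation that links every node to its $i$-children.
\end{definition}

The next fact is standard~\cite{hm92,hal95}.

\begin{lemma}\label{lem:tree}
A satisfiable formula of size $n$ and depth $d$ holds at the root of a tree with at most $(n+1)^d$ nodes.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:tree}}
Let the root copy a satisfying world.
Suppose that a node at distance less than $d$ from the root copies a world $u$ and is not an $i$-child.
For each subformula $\Box_i\psi$ false at $u$, give the node an $i$-child that copies a world of $R_i(u)$ falsifying $\psi$.
By induction on formulas, a node at distance $\delta$ agrees with the world it copies on all subformulas of depth at most $d-\delta$.
Finally, equal subtrees among the $i$-children of a node can be merged without changing any truth value.
\end{pf}

\section{Depth Four Is NP-Complete}\label{sec:four}

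\begin{theorem}\label{thm:four}
For all fixed $k\ge2$ and $d\ge4$, $\SAT{S5}{k}{d}$ is NP-complete.
\end{theorem}
\begin{pf}{Thm.~\ref{thm:four}}
Membership follows from Lemma~\ref{lem:tree}.
For hardness, we reduce from 3SAT.
Let $f=\bigwedge_{j=1}^m(l_{j1}\lor l_{j2}\lor l_{j3})$, with clause indices read modulo $m$.
Put $r=\lceil\log_2 3m\rceil$ and choose pairwise distinct codes $e_{jt}\in\F_2^r$.
Besides the variables of $f$, we use new variables $p$, $x$, and $\bar q=(q_1,\dots,q_r)$.

For $i\in\{1,2\}$ and propositional $\ell$, let
\[
z_i=\nabla_ip\qquad\text{and}\qquad\Gamma_i(\ell)=\Delta_i\ell\oplus\Delta_i(\ell\oplus p).
\]
If $p$ is constant on a cluster, the two summands of $\Gamma_i(\ell)$ agree.
Hence $\Gamma_i(\ell)$ implies $z_i$.
With $a$ ranging over the variables of $f$, define
\begin{align*}
\lambda_a&=\Gamma_1(a),\qquad\lambda_{\neg a}=z_1\oplus\Gamma_1(a)&&\text{(depth 1)},\\
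s_{jt}&=\Gamma_2\bigl(x\oplus\langle e_{jt},\bar q\rangle\bigr)&&\text{(depth 1)},\\
\sigma_{jt}&=\textstyle\bigoplus_{e\in\F_2^{r+2}}s_{jt}\cdot\Delta_2\langle e,(\bar q,p,z_1)\rangle&&\text{(depth 2)},\\
c_j&=\textstyle\bigoplus_{t=1}^3\lambda_{l_{jt}}\cdot\nabla_1s_{jt}&&\text{(depth 2)},\\
\beta&=\textstyle\bigoplus_{j,t}\sigma_{jt}\cdot\Delta_2(c_{j+1}\oplus z_1)&&\text{(depth 3)},\\
\Phi_f&=(z_1\cdot\nabla_1z_2)\cdot\Delta_1(\beta\oplus z_2)&&\text{(depth 4)}.
\end{align*}
In every product, the left factor is constant on the clusters of the modality used on the right, so Lemma~\ref{lem:id}(a) applies.
The formula $\Phi_f$ has $O(m^2\log m)$ symbols and is computable in polynomial time.
Informally, the \emph{selector} $s_{jt}$ chooses literal $t$ of clause $j$, and $\beta$ then demands that clause $j+1$ be served as well.

Let $I=\Ind_2(\top,\bar q,p,z_1)$.
Since $I\equiv\bigoplus_e\Delta_2\langle e,(\bar q,p,z_1)\rangle$, we have $\sigma_{jt}\equiv s_{jt}\land I$.
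We use two further facts.
\begin{description}
\item[(F1)] $\lambda_{\neg a}\equiv z_1\land\neg\lambda_a$. Each $c_j$ implies $z_1$. Each $s_{jt}$ implies $z_2$, and so does $\beta$.
\item[(F2)] On a 2-cluster satisfying $I$, at most one selector holds, and $z_1$ fails somewhere.
\end{description}
Fact (F1) holds because $\Gamma_i(\ell)$ implies $z_i$.
For (F2), the selector $s_{jt}$ makes $x\oplus\langle e_{jt},\bar q\rangle$ a linear combination of $\top$ and $p$ on the cluster.
Two distinct selectors would thus give a linear dependency among $\top,\bar q,p$.
Moreover, $z_1$ is independent of $\top$, so it fails somewhere.

\begin{proposition}\label{prop:sound}
If $\Phi_f$ is satisfiable, then so is $f$.
\end{proposition}
\begin{pf}{Prop.~\ref{prop:sound}}
Let $\Phi_f$ hold on the 1-cluster $U$.
Then $z_2$ takes both values on $U$, and $\beta\oplus z_2$ is constant on $U$.
At a world where $z_2$ fails, $\beta$ fails too by (F1).
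Hence $\beta$ and $z_2$ agree on $U$.

Call $j$ \emph{active} if some $s_{jt}$ holds somewhere in $U$.
As $z_2$ holds somewhere in $U$, so does $\beta$, and therefore some index is active.

Now let $s_{jt}$ hold at $w\in U$.
Then $w$ satisfies $z_2$, hence $\beta$, hence $I$.
By (F2), the only summand of $\beta$ that can hold at $w$ is the one indexed by $(j,t)$.
So $c_{j+1}\oplus z_1$ is constant on the 2-cluster of $w$.
This cluster has a world where $z_1$ fails, and there $c_{j+1}$ fails by (F1).
The constant is thus $0$.
Since $z_1$ holds at $w$, so does $c_{j+1}$.
Consequently, for some $t'$, both $\lambda_{l_{j+1,t'}}$ and $\nabla_1s_{j+1,t'}$ hold on $U$.
In particular, $j+1$ is active.

Going once around the cycle, we find in every clause a literal $l$ such that $\lambda_l$ holds on $U$.
Make $a$ true exactly if $\lambda_a$ holds on $U$.
By (F1), this assignment satisfies $f$.
\end{pf}

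\begin{proposition}\label{prop:complete}
If $f$ is satisfiable, then so is $\Phi_f$.
\end{proposition}
\begin{pf}{Prop.~\ref{prop:complete}}
Let $\alpha$ satisfy $f$, and let $l_{j,t(j)}$ be a true literal of clause $j$.
Our structure has the 1-cluster $U=\{u,u',w_1,\dots,w_m\}$ and the 2-clusters $D_j=\{w_j,v'_j,v_{j0},v_{j1},\dots,v_{jr}\}$.
All other clusters are singletons.
All variables are false, with three exceptions:
\begin{itemize}
\item $p$ is true at $u$ and at every $v'_j$;
\item a variable $a$ of $f$ is true at $u'$ if $\alpha(a)=0$;
\item at $v_{jh}$ with $h\ge1$, the variable $q_h$ is true, and $x$ equals bit $h$ of $e_{j,t(j)}$.
\end{itemize}
Then $z_1$ holds exactly on $U$, and $z_2$ holds exactly on the sets $D_j$.
If $\alpha(a)=1$, then $a$ is constant on $U$ and $a\oplus p$ is not.
If $\alpha(a)=0$, then neither is constant.
Hence $\lambda_l$ holds on $U$ exactly if $\alpha$ satisfies $l$.

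On $D_j$, the formulas $q_1,\dots,q_r,p,z_1$ are the indicator functions of distinct worlds other than $v_{j0}$, so $I$ holds.
Also $x=\langle e_{j,t(j)},\bar q\rangle$ on $D_j$.
Thus $s_{j,t(j)}$ holds on $D_j$, and by (F2) no other selector does.
No selector holds at $u$ or $u'$.
It follows that $\nabla_1s_{jt}$ holds on $U$ exactly if $t=t(j)$.

So every $c_j$ holds on $U$, and by (F1) it fails elsewhere.
Hence $c_j\oplus z_1$ is false everywhere, and $\beta$ holds on each $D_j$.
Since $\beta$ fails at $u$ and $u'$, it agrees with $z_2$ on $U$.
Therefore $\Phi_f$ holds on $U$.
\end{pf}
The two propositions show that the reduction is correct.
\end{pf}

\section{Depth Two Is in P and Depth Three Is Quasi-Polynomial}\label{sec:upper}
We begin with two lemmas on families of sets.
The first rests on the usual halving argument for witness sets~\cite{klrs96}.

\begin{lemma}\label{lem:odd}
Let $\cS$ be a nonempty finite set of subsets of a set $B$.
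Then some $X\subseteq B$ with $|X|\le\log_2|\cS|$ is contained in an odd number of members of $\cS$.
In particular, the functions $X\mapsto[X\subseteq S]$, for distinct $S\subseteq B$, are linearly independent on the finite subsets $X$ of $B$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:odd}}
While at least two members remain, split them by a point on which two of them differ, and keep the smaller part.
This gives disjoint sets $P,Q$ with $|P|+|Q|\le\log_2|\cS|$ such that exactly one member of $\cS$ contains $P$ and avoids $Q$.
In $\F_2$ we get
\[
1=\sum_{S\in\cS}[P\subseteq S]\prod_{b\in Q}\bigl(1+[b\in S]\bigr)
 =\sum_{Q'\subseteq Q}\ \sum_{S\in\cS}[P\cup Q'\subseteq S].
\]
So one of the sets $P\cup Q'$ is as required.
\end{pf}

\begin{lemma}\label{lem:zero}
Fix $D$.
Let $A$ be an affine space of valuations, given by equations, and let $B_1,\dots,B_k$ be sets.
Let $P$ be a polynomial over $\F_2$ of degree at most $D$ in the bits of $v$ and in terms $[X_j\subseteq\theta]$, where $\theta$ is taken from a list of subsets of $B_j$.
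Whether $P$ vanishes for all $v\in A$ and all finite $X_j\subseteq B_j$ can be decided in polynomial time, given an oracle for equality between intersections of at most $D$ listed sets.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:zero}}
Assume $A\ne\emptyset$, express $v$ by free coordinates of $A$, and multiply out.
Since $[X_j\subseteq\theta][X_j\subseteq\theta']=[X_j\subseteq\theta\cap\theta']$, we obtain polynomially many terms $\mu\cdot\prod_j[X_j\subseteq\theta_j]$.
Here $\mu$ is a multilinear monomial in the free coordinates, and $\theta_j$ is an intersection of at most $D$ listed sets (the empty intersection being $B_j$).
The factors depend on separate arguments.
By Lemma~\ref{lem:odd}, terms with different data $(\mu,\theta_1,\dots,\theta_k)$ are therefore linearly independent.
So $P$ vanishes exactly if its terms cancel in pairs, which the oracle lets us check.
\end{pf}

\begin{theorem}\label{thm:upper}
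Fix $k\ge2$.
Then $\SAT{S5}{k}{2}$ is in $\mathrm P$, and $\SAT{S5}{k}{3}$ can be decided in deterministic time $n^{O(\log n)}$.
\end{theorem}
\begin{pf}{Thm.~\ref{thm:upper}}
The plan is to list the linear equations that a formula can test when it looks back into the initial cluster.
Once we know which of them hold there, satisfiability can be decided in polynomial time.
We then show that only systems of logarithmic rank have to be tried.
All valuations are restricted to the variables of the input $\varphi$.

First we separate the outermost modalities.
Call a formula \emph{trivial} if it has the same value at all worlds of all structures.

\begin{lemma}\label{lem:split}
Let $\varphi=\ell\oplus F_1\oplus\dots\oplus F_k$, where $\ell$ is propositional and $F_i$ is an $i$-sum.
If $\varphi$ is trivial, then so are $\ell$ and all $F_i$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:split}}
Take two worlds with arbitrary valuations and let all relations be universal.
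Then $\varphi$ and all $F_i$ agree on the two worlds.
Hence so does $\ell$, and $\ell$ is trivial.

By symmetry, it remains to treat $F_1$.
Let $w$ and $w'$ be worlds of structures with domains $W$ and $W'$.
Give $\mathbb Z$ the 1-clusters $\{2t,2t+1\}$ and, for every $i\ne1$, the $i$-clusters $\{2t-1,2t\}$.
On $W\times W'\times\mathbb Z$, define each relation componentwise.
The world $(u,u',t)$ gets the valuation of $u$ if $t\le0$, and that of $u'$ otherwise.
By induction, a formula of depth at most $d$ has the same value at $(u,u',t)$ as at $u$ if $t\le-d$, and the same value as at $u'$ if $t>d$.

Consider the worlds $w_t=(w,w',t)$.
The formula $F_1$ agrees on $w_{2t}$ and $w_{2t+1}$ because it is 1-constant.
It agrees on $w_{2t-1}$ and $w_{2t}$ because $\varphi$, $\ell$, and all other $F_i$ do.
So $F_1$ has the same value at all $w_t$, and hence at $w$ and $w'$.
\end{pf}

Thus $\varphi$ is unsatisfiable exactly if $\ell$ and all $F_i$ are trivial and $\varphi$ fails in a fixed one-world structure.
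Moreover, $F_i$ is trivial exactly if one of the $i$-sums $F_i$ and $F_i\oplus\Box_i\top$ is unsatisfiable.
It therefore suffices to decide satisfiability of a 1-sum $F$ of depth at most two or three, respectively.

\begin{lemma}\label{lem:expand}
Fix $d\ge1$.
An $i$-sum of depth at most $d$ can be rewritten in polynomial time as an equivalent XOR of terms $\Box_i\Theta$, where each $\Theta$ is a conjunction of at most $d$ many $i$-free formulas of depth less than $d$.
Every boxed subformula of $\Theta$ already occurs in the given sum.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:expand}}
Write a summand as $\Box_i(\gamma\oplus c)$, where $\gamma$ is $i$-free and $c$ is an $i$-sum of depth less than $d$.
If $d=1$, then $c$ is empty.
In general, Lemma~\ref{lem:id}(a) gives
\[
\Box_i(\gamma\oplus c)\equiv\Box_i\gamma\oplus(c\land\Box_i\gamma)\oplus(c\land\Box_i\neg\gamma).
\]
Rewrite $c$ by induction, distribute, and use $\Box_i\Theta\land\Box_i\gamma'\equiv\Box_i(\Theta\land\gamma')$.
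\end{pf}

Write $F\equiv\bigoplus_{m=1}^N\Box_1\Theta_m$ accordingly.
Let $L$ be the set of all $\ell$ such that $\Box_1\ell$ occurs in some $\Theta_m$.
The conjuncts of $\Theta_m$ are 1-free and have depth at most two, so the members of $L$ are propositional.
Also $|L|\le n$, and \emph{$L$ is empty if $F$ has depth at most two}.

From now on, \emph{branch} means 1-branch.
We write a branch as $b=(v;\pi)$, where $\pi=(X_2,\dots,X_k)$.
Given a nonempty finite set $X$ of branches, form their disjoint union and join the roots into one 1-cluster.
Let $F(X)$ be the value of $F$ on this cluster, and let $Z(X)$ be the set of those $\ell\in L$ that hold at all roots.
Every tree arises in this way.
So by Lemma~\ref{lem:tree}, $F$ is satisfiable exactly if $F(X)=1$ for some $X$.

A $j$-free formula of depth at most one has the same value at a $j$-child as at the root of that child's subtree taken alone.
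We identify a conjunction $\theta$ of such formulas with the set of $j$-branches whose root satisfies it.

\begin{lemma}\label{lem:poly}
One can compute in polynomial time polynomials $P_m$ of degree at most $15$ in the bits of $v$, in variables $\zeta_\ell$ for $\ell\in L$, and in terms $[X_j\subseteq\theta]$, with the following property.
If $P_m(b,Z)$ denotes the value for the branch $b$ and $\zeta_\ell=[\ell\in Z]$, then
\begin{equation}\label{eq:F}
F(X)=\sum_{m=1}^N\ \prod_{b\in X}P_m(b,Z(X)).
\end{equation}
Here $j\ne1$, and $\theta$ is a conjunction of at most two $j$-free formulas of depth at most one.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:poly}}
We compute the value of $\Theta_m$ at the root of $b\in X$.
For $\ell\in L$, the value of $\Box_1\ell$ is $\zeta_\ell$.
For $j\ne1$ and propositional $\ell$, the value of $\Box_j\ell$ is $\ell(v)[X_j\subseteq\ell]$.
So the formulas of depth at most one that we meet have degree at most two.
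By Lemma~\ref{lem:expand}, each conjunct of $\Theta_m$ is an XOR of a propositional formula and of terms $\Box_j\theta$ with $j$ and $\theta$ as in the statement.
The value of $\Box_j\theta$ is the value of $\theta$ at the root times $[X_j\subseteq\theta]$, which has degree at most five.
There are at most three conjuncts.
\end{pf}

Fix $Z\subseteq L$.
Let $A_Z$ be the affine space of valuations satisfying all of $Z$, and let $B_Z$ be the set of branches $(v;\pi)$ with $v\in A_Z$.
Call $S\subseteq B_Z$ \emph{exact} if $S$ is nonempty and every $\ell\in L\setminus Z$ fails at the root of some member of $S$.
Put
\[
S^Z_m=\{b\in B_Z\mid P_m(b,Z)=1\},
\]
and let $\cS_Z$ consist of the exact sets that occur an odd number of times in the list $S^Z_1,\dots,S^Z_N$.
The finite exact sets are precisely the sets $X$ with $Z(X)=Z$, and supersets of exact sets in $B_Z$ are exact.
Hence \eqref{eq:F} becomes
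\begin{equation}\label{eq:S}
F(X)=\sum_{S\in\cS_Z}[X\subseteq S]\qquad\text{whenever }Z(X)=Z.
\end{equation}
In particular, $F(X)=1$ implies $\cS_{Z(X)}\ne\emptyset$.

\begin{lemma}\label{lem:test}
Given $Z$, one can decide in polynomial time whether $\cS_Z\ne\emptyset$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:test}}
Substitute the values of the $\zeta_\ell$.
Then $S^Z_m=S^Z_{m'}$ exactly if $P_m+P_{m'}$ vanishes on $B_Z$.
The set $S^Z_m$ is exact if and only if neither $P_m$ nor any $P_m\cdot(1+\ell(v))$ with $\ell\in L\setminus Z$ vanishes on $B_Z$.
Lemma~\ref{lem:zero} reduces these questions to comparing, on all $j$-branches, two conjunctions of boundedly many $j$-free formulas of depth at most one.
At the root of a $j$-branch, such a conjunction is a polynomial of bounded degree in the valuation and in terms $[X_{j'}\subseteq\ell]$ with $\ell$ propositional.
A second application of Lemma~\ref{lem:zero} leaves comparisons between systems of linear equations, which Gaussian elimination settles.
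\end{pf}

\begin{lemma}\label{lem:small}
If $\cS_Z\ne\emptyset$, then there is a set $X$ of $O(\log n)$ branches with $Z(X)=Z$ and $F(X)=1$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:small}}
Choose $S\in\cS_Z$ and $b_0=(v_0;\pi)\in S$.
We first find a small exact subset $X_0$ of $S$.
The set $V=\{v\mid(v;\pi)\in S\}$ is the nonempty support in $A_Z$ of a polynomial of degree at most $15$.
There are two kinds of $\ell\in L\setminus Z$.
\begin{description}
\item[Case $\ell$ fails somewhere on $V$:]
The points of $V$ that falsify $\ell$ form the nonempty support in $A_Z$ of a polynomial of degree at most $16$.
By (RM), there are at least $2^{-16}|V|$ of them.
By a union bound, $O(\log n)$ random points $v\in V$ falsify all $\ell$ of this kind with positive probability.
Put the branches $(v;\pi)$ of a successful choice into $X_0$.
\item[Case $\ell$ holds on $V$:]
Then $\ell$ holds on the affine hull of $V$, which has codimension at most $15$ in $A_Z$ by (RM).
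So the formulas of this kind have at most $2^{15}$ different restrictions to $A_Z$.
As $S$ is exact, each of these restrictions is falsified by some branch of $S$.
Put one such branch per restriction into $X_0$.
\end{description}
After adding $b_0$, the set $X_0\subseteq S$ is exact and has size $O(\log n)$.
Now apply Lemma~\ref{lem:odd} to the nonempty family $\{S'\in\cS_Z\mid X_0\subseteq S'\}$.
It gives a set $X'\subseteq B_Z$ of size at most $\log_2N$ that lies in an odd number of members.
The set $X=X_0\cup X'$ is exact, and $F(X)=1$ by \eqref{eq:S}.
\end{pf}

\begin{lemma}\label{lem:rank}
If $Z$ is minimal under inclusion with $\cS_Z\ne\emptyset$, then $A_Z$ has codimension $O(\log n)$ in the space of all valuations.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:rank}}
Take $X$ from Lemma~\ref{lem:small} and a branch $(v_0;\pi)\in X$.
For an arbitrary valuation $u$, let $X^u=X\cup\{(u;\pi)\}$.
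Then $[\ell\in Z(X^u)]$ equals $\ell(u)$ for $\ell\in Z$, and $0$ otherwise.
Both are affine functions of $u$.
By \eqref{eq:F}, the function $u\mapsto F(X^u)$ is thus a polynomial of degree at most $D=15(|X|+1)$.
It equals $1$ at $v_0$, so by (RM) it equals $1$ on at least a $2^{-D}$ fraction of all valuations.

For each such $u$, we have $\cS_{Z(X^u)}\ne\emptyset$ and $Z(X^u)\subseteq Z$.
Minimality gives $Z(X^u)=Z$, that is, $u\in A_Z$.
So $A_Z$ has codimension at most $D$.
\end{pf}

Let $\rho=O(\log n)$ be the bound of Lemma~\ref{lem:rank}.
The algorithm runs through all $Y\subseteq L$ with $|Y|\le\rho$.
It computes $Z=\{\ell\in L\mid\ell\text{ holds on }A_Y\}$ and accepts if $\cS_Z\ne\emptyset$.

If it accepts, then $F$ is satisfiable by Lemma~\ref{lem:small}.
Conversely, if $F$ is satisfiable, there is a minimal $Z$ with $\cS_Z\ne\emptyset$.
By Lemma~\ref{lem:rank}, $A_Z=A_Y$ for some $Y\subseteq Z$ with $|Y|\le\rho$.
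Since an exact set exists, no $\ell\in L\setminus Z$ holds on all of $A_Z$.
So the algorithm computes $Z$ from $Y$ and accepts.

By Lemma~\ref{lem:test}, the running time is $n^{O(\log n)}$.
At depth two, $L$ is empty and only one test is made.
\end{pf}

\section{The Bound for Depth Three Is Tight under ETH}\label{sec:eth}
We will encode $m$ clauses in a formula of depth three and size $2^{O(\sqrt m)}$.
Splitting an instance into about $\sqrt m$ groups is a familiar route to quasi-polynomial lower bounds; compare~\cite{mv88}.
The difficulty here is that we can afford only $O(\sqrt m)$ constraints, too few for one per pair of groups.
We use the following intermediate problem.

\begin{definition}
A \emph{vector system} of width $\nu$ has unknowns $y_i$ ranging over $\F_2^\nu$.
A \emph{constraint} of arity $h$ consists of index sets $S_1,\dots,S_h$ and an explicitly listed relation $Q\subseteq(\F_2^\nu)^h$.
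It demands that $\bigl(\sum_{i\in S_1}y_i,\dots,\sum_{i\in S_h}y_i\bigr)\in Q$.
The \emph{weight} of the system is the sum of its width, its number of unknowns, and its number of constraints.
\end{definition}

\begin{theorem}\label{thm:eth}
Assume ETH and fix $k\ge2$.
Then $\SAT{S5}{k}{3}$ cannot be decided in time $n^{o(\log n)}$.
It is neither in $\mathrm P$ nor NP-hard.
\end{theorem}
\begin{pf}{Thm.~\ref{thm:eth}}
The first step routes values between clauses and variables by an edge colouring, as in a three-stage Clos network~\cite{ben65}.
The shift rule of the discrete Fourier transform then checks all wires between two stages with few constraints.

\begin{lemma}\label{lem:route}
From a 3CNF formula $f$ with $m$ clauses, one can compute in time $2^{O(\sqrt m)}$ a vector system of weight $O(\sqrt m)$ and arity at most four that is solvable if and only if $f$ is satisfiable.
\end{lemma}
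\begin{pf}{Lem.~\ref{lem:route}}
Replace the occurrences of each variable by fresh copies linked by a cycle of implications.
Then each variable occurs at most three times, and there are $O(m)$ variables and clauses.
Let $K=3^h$ be the least power of three such that $K^2$ bounds both numbers, and let $G=\F_3^h$.
Divide the clauses into groups indexed by $i\in G$ and the variables into groups indexed by $j\in G$, each of size at most $K$.

For every occurrence of a variable in a clause, draw an edge between the two groups.
This multigraph has degree at most $3K$.
A greedy procedure therefore colours its edges with colours $(g,\tau)\in G\times\{1,\dots,6\}$ so that edges with a common endpoint get different colours.

The unknowns are $a_i,a'_g,b'_g,b_j$ for $i,g,j\in G$.
Their coordinates are indexed by $G\times\{1,\dots,6\}$, so the width is $6K$.
An occurrence with clause group $i$, variable group $j$, and colour $(g,\tau)$ \emph{owns} the four bits
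\[
a_i(g-i,\tau),\qquad a'_g(g-i,\tau),\qquad b'_g(g-j,\tau),\qquad b_j(g-j,\tau).
\]
Each of these positions determines an endpoint and the colour of the edge, so no bit has two owners.
We impose the following conditions.
\begin{enumerate}
\item For each $i$, the owned bits of $a_i$, read as values of the variable occurrences, satisfy all clauses of group $i$.
\item For each $j$, bits of $b_j$ owned by occurrences of the same variable agree.
\item For each $g$, a bit of $a'_g$ and a bit of $b'_g$ with the same owner agree.
\item For all $i,\delta\in G$ and all $\tau$, we have $a'_{i+\delta}(\delta,\tau)=a_i(\delta,\tau)$ and $b'_{i+\delta}(\delta,\tau)=b_i(\delta,\tau)$.
\end{enumerate}
Conditions 3 and 4 force the four bits of an occurrence to agree, so a solution yields a satisfying assignment.
Conversely, a satisfying assignment yields a solution if all bits without an owner are set to $0$.

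Conditions 1--3 are $3K$ constraints of arity at most two.
To express Condition~4, let $\omega\in\F_4$ satisfy $\omega^2=1+\omega$, so that $\omega^3=1$.
For $\chi\in G$, put
\[
\hat a_\chi=\sum_{i\in G}\omega^{\chi\cdot i}a_i
=\sum_{\chi\cdot i\in\{0,2\}}a_i\ +\ \omega\sum_{\chi\cdot i\in\{1,2\}}a_i ,
\]
and define $\hat a'_\chi$ likewise.
The matrix $(\omega^{\chi\cdot i})$ is a Kronecker power of the Vandermonde matrix of $1,\omega,\omega^2$, hence invertible.
So Condition~4 for $a$ and $a'$ is equivalent to
\[
\hat a'_\chi(\delta,\tau)=\omega^{\chi\cdot\delta}\,\hat a_\chi(\delta,\tau)\qquad\text{for all }\chi,\delta,\tau.
\]
For fixed $\chi$, these equations relate four sums of unknowns, so they form one constraint of arity four.
The same applies to $b$ and $b'$.
In total there are $4K$ unknowns and $5K$ constraints, and each relation can be listed in time $2^{O(K)}$.
\end{pf}

\begin{lemma}\label{lem:encode}
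From a vector system of weight $W$ and arity at most four, one can compute in time $2^{O(W)}$ an affine formula of depth at most three, with two modalities, that is satisfiable if and only if the system is solvable.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:encode}}
We first reduce the arity to one.
Pad all constraints to arity four with empty index sets, and pass to vectors consisting of four blocks of the old width.
Replace $y_i$ by $y_i^1,\dots,y_i^4$.
Require that $y_i^h$ is zero outside block $h$, and that $y_i^1+\dots+y_i^4$ has four equal blocks.
An old constraint now reads $\sum_h\sum_{i\in S_h}y_i^h\in Q$.
All new constraints have arity one, and the weight is $O(W)$.

So let the system have width $\nu$ and constraints $(S,Q)$ of arity one.
Take propositional variables $\bar q=(q_1,\dots,q_\nu)$ and one variable $y_i$ per unknown.
Consider the following 1-sums of depth at most one:
\[
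\Ind_1(\bar q),\qquad\text{and}\qquad
\bigoplus_{e\in Q}\Box_1\neg\Bigl(\langle e,\bar q\rangle\oplus\bigoplus_{i\in S}y_i\Bigr)\quad\text{for each constraint }(S,Q).
\]
Suppose that they all hold on a 1-cluster $U$, and view formulas as vectors in $\F_2^U$.
By Lemma~\ref{lem:id}(b), there is a linear map $\F_2^U\to\F_2^\nu$ sending $\langle e,\bar q\rangle$ to $e$ for all $e$.
The images of the $y_i$ solve the system.
Conversely, given a solution, take the cluster $\{1,\dots,\nu\}$.
Let $q_h$ hold exactly at $h$, and let the value of $y_i$ at $h$ be bit $h$ of the corresponding vector.
Then each displayed sum has exactly one true summand.

It remains to express that these sums hold together.
Using Theorem~\ref{thm:upper}, keep one sum from each equivalence class, and call the result $c_1,\dots,c_r$.
Since $r=O(W)$, the formula
\[
\Psi=\Ind_1(\Box_2c_1,\dots,\Box_2c_r)
\]
has size $2^{O(W)}$ and depth at most three.
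If $\Psi$ holds on a 1-cluster, then each $\Box_2c_j$ holds somewhere in it.
By reflexivity and 1-constancy, all $c_j$ hold on that cluster.

Conversely, let all $c_j$ hold on a 1-cluster $U$.
Their values depend only on the set of valuations in the cluster.
We may thus take $U$ alone and duplicate worlds until it has distinct members $w_1,\dots,w_r$.
Whenever $c_j$ does not imply $c_h$, add a fresh 1-cluster satisfying $c_j\land\neg c_h$ and put one of its worlds into the 2-cluster of $w_j$.
All remaining clusters are singletons.
Then $\Box_2c_h$ holds at $w_j$ exactly if $c_j$ implies $c_h$.
Implication partially orders the $c_j$, so this matrix of truth values is, after reordering, triangular with ones on the diagonal.
Hence $\Psi$ holds on $U$.
\end{pf}

Together, the lemmas map $m$ clauses to a formula of size $n=2^{O(\sqrt m)}$ in time $2^{O(\sqrt m)}$.
An algorithm with running time $n^{o(\log n)}$ would decide 3SAT in time $2^{o(m)}$, contrary to ETH.
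If the problem were NP-hard, then Theorem~\ref{thm:upper} would give a quasi-polynomial algorithm for 3SAT, again contrary to ETH.
\end{pf}

\subsection*{What symmetry contributes at bounded depth}
The reduction of Section~\ref{sec:four} depends on looking back along an edge.
Reflexive frames do not guarantee this, and adding symmetry alone changes the complexity.

\begin{theorem}\label{thm:sym}
\begin{enumerate}
\item[(a)] $\SAT{T}{k}{d}$ is in $\mathrm P$ for all fixed $k$ and $d$.
\item[(b)] $\SAT{B}{3}{6}$ is NP-hard.
\end{enumerate}
\end{theorem}
\begin{pf}{Thm.~\ref{thm:sym}}
(a) By the usual unravelling~\cite{hm92}, it suffices to evaluate formulas at the roots of finite trees $(v;X_1,\dots,X_k)$, where now $X_i$ is any finite set of such trees, and $R_i$ leads from a node to itself and to its $i$-children.
The value of $\Box_i\psi$ at the root is the value of $\psi$ at the root times $[X_i\subseteq\psi]$.
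Hence an affine formula of depth at most $d$ is a polynomial of degree at most $d+1$ in the bits of $v$ and in terms $[X_i\subseteq\psi]$, where $\psi$ is a subformula of depth less than $d$.

We show by induction on $d$ that, for each fixed $D$, one can test in polynomial time whether a polynomial of degree at most $D$ in affine formulas of depth at most $d$ vanishes on all trees.
For $d=0$, multiply out.
For $d>0$, substitute the polynomials just described and apply Lemma~\ref{lem:zero}.
Each oracle query is an instance of the same test with depth $d-1$ and degree at most $D(d+1)$.
The case $D=1$ proves (a).

(b) Take $f$, $e_{jt}$, $x$, and $\bar q$ as in Section~\ref{sec:four}, but now put
\begin{gather*}
J=\Ind_2(\bar q),\qquad s_{jt}=\Box_2\neg\bigl(x\oplus\langle e_{jt},\bar q\rangle\bigr),\qquad
\gamma_j=\Box_1\Diamond_1(s_{j1}\oplus s_{j2}\oplus s_{j3}),\\
\eta_{jt}=\Ind_3\bigl(\Box_3J,\ \Box_3s_{jt},\ \Box_3\Box_1l_{jt},\ \Box_3\gamma_{j+1}\bigr),\qquad
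\Phi'_f=\Box_1\textstyle\bigoplus_{j,t}\eta_{jt}.
\end{gather*}
The formula $\Phi'_f$ has depth six and polynomial size.
Where $J$ holds, at most one $s_{jt}$ holds.
If $\eta_{jt}$ holds at a world, then each of its four arguments holds at some 3-neighbour.
By symmetry, $\eta_{jt}$ therefore implies $J$, $s_{jt}$, $\Box_1l_{jt}$, and $\gamma_{j+1}$.

Let $\Phi'_f$ hold at $w$.
Every 1-neighbour of $w$ satisfies exactly one $s_{jt}$, together with the corresponding $\eta_{jt}$.
By symmetry, $w$ then satisfies $l_{jt}$ and has a 1-neighbour satisfying some $s_{j+1,t'}$.
Start with $w$ as its own neighbour and go around the cycle.
This shows that the valuation at $w$ satisfies $f$.

Conversely, let $\alpha$ satisfy all literals $l_{j,t(j)}$.
Take a 1-cluster $\{w_1,\dots,w_m\}$ whose worlds all carry $\alpha$, with $x$ and $\bar q$ false.
Add the 2-clusters $\{w_j,v_{j1},\dots,v_{jr}\}$, with $v_{jh}$ as in Proposition~\ref{prop:complete}.
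Fix $j$, and write $\varphi_1,\dots,\varphi_4$ for $J$, $s_{j,t(j)}$, $\Box_1l_{j,t(j)}$, $\gamma_{j+1}$.
These formulas hold at $w_j$ and do not mention $\Box_3$.
They are pairwise inequivalent over $\mathbf B$: only $\varphi_3$ depends on a variable of $f$, only $\varphi_2$ and $\varphi_4$ depend on $x$, and of these two only $\varphi_4$ depends on $R_1$.

For each $g\le4$, give $w_j$ a 3-neighbour $u_g$ in a fresh $\mathbf B$-structure such that $u_g$ satisfies all four formulas.
Whenever $\varphi_g$ does not imply $\varphi_h$ over $\mathbf B$, give $u_g$ a 3-neighbour satisfying $\varphi_g\land\neg\varphi_h$ in another fresh structure.
Let $R_3$ be the reflexive and symmetric closure of all these edges.
Then $\Box_3\varphi_h$ holds at $u_g$ exactly if $\varphi_g$ implies $\varphi_h$.
As in Lemma~\ref{lem:encode}, this matrix is invertible, so $\eta_{j,t(j)}$ holds at $w_j$.
Every other summand implies a different selector and fails at $w_j$.
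Hence $\Phi'_f$ holds at $w_1$.
\end{pf}

\section{Conclusion}
On \Sfive\ frames with at least two modalities, the NP-hardness result of Krebs and Meier already holds at modal depth four.
Under ETH this is optimal, and the complexity rises in two steps: from polynomial time at depth two, to $n^{\Theta(\log n)}$ at depth three, to NP-completeness at depth four.
For $\mathbf T$, the polynomial-time bound conjectured by Hemaspaandra et~al.\ holds at every fixed depth.
The exponent of our algorithm grows with the depth, so this says nothing about formulas of unbounded depth.

We have not optimised the depth or the number of modalities in Theorem~\ref{thm:sym}(b), and it would be interesting to know whether $\mathbf B$ also has a quasi-polynomial level.
We also leave open bounded depth over $\mathbf{S4}$.
There, boxes are inherited by successors, and the induction used for $\mathbf T$ no longer lowers the depth.

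\end{document}
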